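# The approximation threshold of Bayesian sensor placement under parametric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ out of $m$ sensors to maximize the expected information gain (EIG) in a nonlinear Bayesian inverse problem. The prior is uniform and the noise is independent Gaussian with standard deviation $\sigma\le 1$. The forward model satisfies the Gevrey bounds used in quasi-Monte Carlo theory for parametric PDEs, with order $\beta\ge1$ and summability exponent $p<1/\beta$. We show that polynomially many evaluations of the EIG of weighted designs yield a design within $C\sigma^{-4}k^{-\kappa+\delta}$ of the global optimum, where
$$\kappa=\min\{1-p/2,\ 2-2p\},$$
$\delta>0$ is arbitrary, and $C$ is independent of $m$ and of the parameter dimension. At fixed noise the absolute error thus tends to zero, although the optimum may grow like $k^{p/2}$. The exponent is optimal for this class of models. Attaining the error $k^{-\kappa-\delta}$ is NP-hard, already for $\sigma=1$ and polynomial forward maps of degree at most three whose EIG can be evaluated in randomized polynomial time.

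## 1 Introduction

In inverse problems governed by partial differential equations (PDEs), designing an experiment often means choosing a limited number of sensors from a long list of candidates. The standard Bayesian criterion for this choice is the expected information gain [16]. It poses two computational problems: the EIG of one design is a nested high-dimensional integral, and it must be maximized over combinatorially many designs.

Kaarnioja and Schillings [18] address the first problem. They show that Gevrey regularity of the forward model gives quasi-Monte Carlo (QMC) rates independent of the parameter dimension. In their experiments the second problem is solved by enumeration. We show that the same regularity also controls the optimization, and we determine the exact exponent of the accuracy that it permits.

### 1.1 Literature overview

Multilevel Monte Carlo and QMC estimators for the EIG of a given design are analyzed in [5, 6, 12, 18]. For conditionally independent observations the EIG is monotone and submodular, so greedy selection attains the fraction $1-1/e$ of the optimum [20, 27]; see [2] for infinite-dimensional linear problems. To our knowledge, this is the best guarantee available for the exact EIG of the nonlinear models considered here. Continuous relaxations are used for linear inverse problems in [1, 3, 26], and an entropy-regularized lifting of the EIG is studied in [31].

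More is known for criteria that depend on a $d\times d$ information matrix. Rounding of approximate designs is classical [29]. For D-optimality, rounding and exchange algorithms lose $O(d^2/k)$ in the log-determinant when $k$ is sufficiently large compared with $d$ [22, 25, 32]; see also [4]. Our models have effective dimension at most of order $k^{p/2}$, so a formal transfer of these results would suggest the error $k^{p-1}$. The true order is smaller for every $p\in(0,1)$.

We use several known ideas. The derivative formulas and the concavity of Gaussian mutual information come from [14, 15, 21, 28]; concavity can fail for other noise models [19]. Rounding by small steps within a subspace comes from discrepancy theory [7, 24]. The hardness of signing sums of rank-one matrices [33] is a precursor of our linear lower bound.

### 1.2 Outline of the paper

We assume a uniform prior, independent Gaussian noise, and Gevrey bounds with $p<1/\beta$ (Assumption 4.1). Our contributions are as follows.

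- We prove that, on any set of sensors with small marginal gains, the Hessian of the nonlinear EIG has nearly flat directions. The estimate is independent of the parameter dimension (Lemma 5.3).
- We derive an algorithm with additive error $C\sigma^{-4}k^{-\kappa+\delta}$ and a relative error that tends to zero as $k\sigma^{2p/(1-p)}\to\infty$, both up to a prescribed tolerance. It uses polynomially many EIG evaluations (Theorem 6.2).
- We prove that $\kappa$ is optimal over this class, both for the gap of the relaxation and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every polynomial-time algorithm with access to such evaluations (Theorem 7.1).

Sections 2–4 introduce the problem, its relaxation, and the model. Section 5 contains the regularity analysis, Section 6 the algorithm, and Section 7 the lower bounds. We conclude in Section 8. Appendix A proves two estimates for posterior variances.

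### 1.3 Notations and preliminaries

We write $\{1:m\}=\{1,\dots,m\}$ and use standard multi-index notation. For $w\ge0$ we set $|w|=\sum_iw_i$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the all-ones vector by $\mathbf 1$. If $c_1\ge c_2\ge\dots\ge0$, then Stechkin's inequality gives
$$\Big(\sum_{n>D}c_n^r\Big)^{1/r}\le\|c\|_{\ell^p}(D+1)^{1/r-1/p},\qquad r\ge p,\ D\ge0.\tag{1.1}$$

## 2 Problem setting

Let $\theta\in\Theta_s=[-\frac12,\frac12]^s$ be the unknown parameter. Sensor $i\in\{1:m\}$ returns
$$y_i=g_i(\theta)+\sigma Z_i,$$
where the $g_i$ are bounded and the $Z_i$ are standard Gaussian, independent of each other and of $\theta$. A *design* is a set $\xi\subseteq\{1:m\}$ with $k$ elements. Its expected information gain is the mutual information
$$\mathrm{EIG}(\xi)=I\big(\theta;(y_i)_{i\in\xi}\big),$$
and we set $\mathrm{OPT}=\max_\xi\mathrm{EIG}(\xi)$. Different sensors may have the same response $g_i$, so repeated measurements are included.

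Put $f_i=(g_i-\mathbb Eg_i)/\sigma$. For a *weighted design* $w\in[0,\infty)^m$, define
$$Y_i=\sqrt{w_i}\,f_i(\theta)+Z_i,\qquad F(w)=I(\theta;Y).$$
Thus $F(w)$ is the EIG when sensor $i$ has noise variance $\sigma^2/w_i$. We identify sets with their indicator vectors, so that $F(\xi)=\mathrm{EIG}(\xi)$. The relaxed problem is
$$F^*=\max_{w\in W_k}F(w)\ \ge\ \mathrm{OPT},\qquad W_k=\{w\in[0,1]^m:|w|=k\}.$$

An *evaluation* returns $F(w)$, for some $w\in[0,2]^m$, to a prescribed absolute accuracy. The remaining work is counted in real arithmetic, with symmetric eigenvalue problems having polynomial cost.

## 3 The concave relaxation

Let $\Sigma=\Sigma(Y)$ be the posterior covariance matrix of $(f_1,\dots,f_m)$ under $w$, and define $H_{ij}(w)=\mathbb E[\Sigma_{ij}^2]$.

**Lemma 3.1** (cf. [14, 15, 28]). *The function $F$ belongs to $C^3([0,\infty)^m)$, and*
$$\partial_iF=\tfrac12\mathbb E\Sigma_{ii},\qquad \partial_i\partial_jF=-\tfrac12H_{ij}.$$
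*If $|f_j|,|f_l|\le L$, then $|\partial_i\partial_j\partial_lF|\le3L^4\,\mathbb E\Sigma_{ii}$.*

*Proof.* The first identity is the I-MMSE formula [14]. Increasing $w_l$ by $t$ is equivalent to also observing $\tau f_l(\theta)+B_\tau$ for $0\le\tau\le t$, where $B$ is a Brownian motion. The filtering equation and Itô's formula give
$$\mathrm d\Sigma_{ij}=T_{ijl}\,\mathrm d\widetilde B-\Sigma_{il}\Sigma_{jl}\,\mathrm dt,$$
where $\widetilde B$ is the innovation process and $T_{ijl}$ is the third central posterior moment. This yields the second identity and
$$\partial_i\partial_j\partial_lF=\mathbb E\big[\Sigma_{ij}\Sigma_{il}\Sigma_{jl}-\tfrac12T_{ijl}^2\big].$$
By the Cauchy–Schwarz inequality, $|\Sigma_{ij}\Sigma_{il}\Sigma_{jl}|\le L^4\Sigma_{ii}$ and $T_{ijl}^2\le4L^4\Sigma_{ii}$. Continuity in $w$ follows by dominated convergence. ∎

The matrix $H$ is positive semidefinite and has nonnegative entries. Hence $F$ is nondecreasing and concave, and each $\partial_iF$ is nonincreasing in every variable. In particular, $\sum_{i\in S}[F(S)-F(S\setminus\{i\})]\le F(S)$ for every set $S$. If $|S|\ge k$, repeatedly deleting the least useful sensor therefore produces a design $\xi\subseteq S$ with
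$$F(\xi)\ge\frac{k}{|S|}F(S).\tag{3.1}$$

## 4 Model problem

We work under the assumptions of [18], with independent noise and with the regularity bound imposed on each sensor separately.

**Assumption 4.1.**

- (A1) The prior is uniform on $\Theta_s$.
- (A2) There are $C_0\ge1$, $\beta\ge1$, $p\in(0,1/\beta)$, and a nonnegative sequence $b\in\ell^p$ such that, for all $i$, $\theta\in\Theta_s$, and $\nu\in\mathbb N_0^s$,
$$|\partial^\nu g_i(\theta)|\le C_0(|\nu|!)^\beta b^\nu.$$
- (A3) The noise level satisfies $0<\sigma\le1$.

**Example 4.2.** Let $u(\cdot,\theta)\in H_0^1(D)$ solve $-\nabla\cdot(a\nabla u)=z$, where $a=a_0+\sum_j\theta_j\psi_j\ge a_{\min}>0$. Let $g_i$ be given by uniformly bounded linear functionals of $u$. Then the bound in (A2) holds with $\beta=1$ and $b_j=\|\psi_j\|_{L^\infty}/a_{\min}$ [8]. For the decay $b_j=O(j^{-2})$ used in the experiments of [18], every $p\in(\frac12,1)$ is admissible, and $\kappa$ can be taken arbitrarily close to $\frac34$.

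## 5 Parametric regularity

In Sections 5 and 6, Assumption 4.1 is in force. We fix $\eta\in(0,\frac12]$ with $\eta<2/p-2$ and set $q=2(1+\eta)/\eta$. Constants $C$ depend only on $p$, $\beta$, $C_0$, $\|b\|_{\ell^p}$, and $\eta$.

### 5.1 Expansion of the forward model

**Lemma 5.1.** *There are a number $1\le L\le C/\sigma$, functions $\varphi_n$ with $|\varphi_n|\le1$, and a nonincreasing sequence $c$ with $\|c\|_{\ell^p}\le L$ such that*
$$f_i=\sum_{n\ge1}a_{in}\varphi_n,\qquad |a_{in}|\le c_n,$$
*and*
$$\Big\|\sum_nx_n\varphi_n\Big\|_{L^q}\le\|x\|_{\ell^2}\qquad\text{for all }x\in\ell^1.\tag{5.1}$$
*In particular, $|f_i|\le L$.*

*Proof.* Let $\tau_n$ be the Chebyshev polynomial $T_n(2\,\cdot)$ minus its mean over $[-\frac12,\frac12]$, so that $|\tau_n|\le2$. A smooth univariate function has the expansion
$$\phi=\mathbb E\phi+\sum_{n\ge1}\widehat\phi_n\tau_n,\qquad \widehat\phi_n=\frac1\pi\int_0^{2\pi}\phi(\tfrac12\cos t)\cos(nt)\,\mathrm dt.$$
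Fix an integer $r\ge1+2/p$. After $r$ integrations by parts, $n^r\widehat\phi_n$ is a sum of integrals of $\phi',\dots,\phi^{(r)}$ against signed measures whose mass is bounded in terms of $r$.

Apply this in each variable. With $\mathfrak u=\operatorname{supp}\nu$, the coefficient of $\prod_{j\in\mathfrak u}\tau_{\nu_j}(\theta_j)$ in $f_i$ is at most
$$\frac{C_0}{\sigma}\,C^{|\mathfrak u|}\prod_{j\in\mathfrak u}\nu_j^{-r}\sum_{\mu\in\{1:r\}^{\mathfrak u}}(|\mu|!)^\beta b^\mu .$$
For $\nu\ne0$, define
$$\varphi_\nu=\prod_{j\in\mathfrak u}\frac{\tau_{\nu_j}(\theta_j)}{2\nu_j\sqrt{(q-1)\zeta(2)}},$$
and let $c_\nu$ be the corresponding rescaled coefficient bound. We sum as in [9], using $(r-1)p\ge2$, $\mu!\le r^{|\mu|}$, and the multinomial theorem:
$$\sum_\nu c_\nu^p\le(C_0/\sigma)^p\sum_{\ell\ge0}(\ell!)^{\beta p-1}\big(C\|b\|_{\ell^p}^p\big)^\ell .$$
The series converges because $\beta p<1$. We order the indices by decreasing $c_\nu$.

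For (5.1), we use the following inequality [30], valid for $q\ge2$ and any conditional expectation $\mathbb E'$:
$$\|\phi\|_{L^q}^2\le\|\mathbb E'\phi\|_{L^q}^2+(q-1)\|\phi-\mathbb E'\phi\|_{L^q}^2 .$$
Applying it to one coordinate at a time gives
$$\Big\|\sum_\nu x_\nu\varphi_\nu\Big\|_{L^q}^2\le\sum_{\mathfrak u}(q-1)^{|\mathfrak u|}\Big\|\sum_{\operatorname{supp}\nu=\mathfrak u}x_\nu\varphi_\nu\Big\|_{L^q}^2 .$$
Since $\sum_{\operatorname{supp}\nu=\mathfrak u}\|\varphi_\nu\|_\infty^2\le(q-1)^{-|\mathfrak u|}$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 5.2 Size of the information gain

Write $\pi(y|\theta)$ and $\pi(y)$ for the likelihood and the evidence under $w$, and let $\Lambda=\pi(Y|\theta)/\pi(Y)$.

**Lemma 5.2.** *Let $\mathcal D=(1+1/p)L^p|w|^{p/2}$. Then $\mathbb E\Lambda^{1/2}\le e^{\mathcal D/2}$ and $F(w)\le\mathcal D$.*

*Proof.* Let $G=(\sqrt{w_i}f_i)_i=\sum_nG_n\varphi_n$, so that $\|G_n\|\le x_n:=|w|^{1/2}c_n$. Put $\omega_n=\min\{1,x_n\}$ and $A=\sum_{n:x_n>0}G_nG_n^{\mathrm T}/\omega_n$. Let $\pi_0$ be the density of $\mathcal N(0,I+A)$. Gaussian integration gives
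$$\int\frac{\pi(y|\theta)^2}{\pi_0(y)}\,\mathrm dy=\frac{\det(I+A)}{\det(I+2A)^{1/2}}\exp\big(G^{\mathrm T}(I+2A)^{-1}G\big).$$
The Cauchy–Schwarz inequality gives $GG^{\mathrm T}\preceq(\sum_n\omega_n)A$. The logarithm of the integral is therefore at most
$$\sum_n\Big(\tfrac12\log\big(1+\max\{x_n,x_n^2\}\big)+\omega_n\Big)\le(1+1/p)\sum_nx_n^p\le\mathcal D.$$
Consequently,
$$(\mathbb E\Lambda^{1/2})^2\le\mathbb E\frac{\pi(Y|\theta)}{\pi_0(Y)}\ \mathbb E\frac{\pi_0(Y)}{\pi(Y)}\le e^{\mathcal D}.$$
Jensen's inequality gives $F(w)=\mathbb E\log\Lambda\le\mathcal D$. ∎

### 5.3 Flat directions of the Hessian

The next lemma is the main estimate. It allows arbitrary posteriors, including multimodal ones.

**Lemma 5.3.** *Let $\lambda>0$, and let $J$ be a set of $N\ge32$ sensors with $\partial_iF(w)\le4\lambda$ for all $i\in J$. Then there is a subspace of $\mathbb R^J$, of dimension at least four, on which $z^{\mathrm T}H(w)z\le h(N)\|z\|^2$. Here*
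$$h(r)=C\min\Big\{\lambda L^2r^{1-1/p},\ \ \lambda^{1-\eta}L^{2+2\eta}r^{1/2-1/p},\ \ L^4r^{1-2/p+\eta}\Big\}.\tag{5.2}$$

*Proof.* Let $\theta,\theta'$ be independent posterior samples given $Y$. For bounded functions $u,v$, define the random variable
$$u\otimes v=\big(u(\theta)-\mathbb E[u|Y]\big)\big(v(\theta')-\mathbb E[v|Y]\big).$$
Then
$$\|u\otimes v\|_{L^2}^2=\mathbb E\big[\operatorname{Var}(u|Y)\operatorname{Var}(v|Y)\big],\qquad z^{\mathrm T}Hz=\Big\|\sum_iz_i\,f_i\otimes f_i\Big\|_{L^2}^2 .$$

*Reduction.* Suppose we find $\rho_i\in L^2$ with the following two properties:

- the elements $f_i\otimes f_i-\rho_i$, $i\in J$, span a space of dimension at most $N/8$;
- $\|\rho_i\|_{L^2}^2\le h_0$ for at least half of the indices.

On these indices, the Gram matrix of the $\rho_i$ has at least $N/4$ eigenvalues that are at most $2h_0$. Intersect the span of their eigenvectors with the constraint $\sum_iz_i(f_i\otimes f_i-\rho_i)=0$. This leaves a subspace of dimension at least $N/8\ge4$ on which $z^{\mathrm T}Hz\le2h_0\|z\|^2$. It thus suffices to construct such $\rho_i$ for each term in (5.2).

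*The first two terms.* Let $D=\lfloor\sqrt{N/8}\rfloor$ and $a_n=(a_{in})_{i\in J}$, so that $\|a_n\|\le\sqrt N c_n$. Let $P$ be the orthogonal projection in $\mathbb R^J$ onto the span of $a_1,\dots,a_D$. Split $f=(f_i)_{i\in J}$ as
$$u=Pf,\qquad v=(I-P)f=\sum_{n>D}(I-P)a_n\,\varphi_n .$$
The functions $u_i$ span a space of dimension at most $D$. Hence $\rho_i=f_i\otimes f_i-u_i\otimes u_i$ has the first property.

Put $V_i=\operatorname{Var}(v_i|Y)$ and $W_i=\operatorname{Var}(u_i|Y)+V_i$. From $\rho_i=u_i\otimes v_i+v_i\otimes u_i+v_i\otimes v_i$ we obtain
$$\|\rho_i\|_{L^2}^2\le6\,\mathbb E[V_iW_i].$$
Because $P$ is orthogonal, $\sum_{i\in J}W_i=\sum_{i\in J}\Sigma_{ii}$, and therefore
$$\sum_{i\in J}\mathbb EW_i\le8\lambda N.\tag{5.3}$$
By the triangle inequality in $\mathbb R^J$ and (1.1),
$$\sum_{i\in J}\|V_i\|_{L^\infty}\le\Big(\sum_{n>D}\|a_n\|\Big)^2\le CNL^2N^{1-1/p}.$$
Markov's inequality and (5.3) now give $\mathbb E[V_iW_i]\le C\lambda L^2N^{1-1/p}$ for at least half of the indices. This is the first term.

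For the second term, Jensen's inequality, (5.1), and (1.1) give
$$\sum_{i\in J}\|V_i\|_{L^{q/2}}\le\sum_{n>D}\|a_n\|^2\le CNL^2N^{1/2-1/p},\qquad \sum_{i\in J}\|W_i\|_{L^{q/2}}\le\sum_n\|a_n\|^2\le NL^2 .$$
For at least half of the indices, the summands in these two sums and in (5.3) are all at most six times their averages. For those indices we apply Hölder's inequality in the form
$$\mathbb E[V_iW_i]\le\|V_i\|_{L^{q/2}}\,\|W_i\|_{L^{q/2}}^{\eta}\,(\mathbb EW_i)^{1-\eta}.$$

*The third term.* Let $f_i^{(l)}=\sum_{2^l\le n<2^{l+1}}a_{in}\varphi_n$ for $l\ge0$. Since $q\ge4$, we have $\|f_i^{(l)}\|_{L^4}\le L2^{l(1/2-1/p)}$. Let $\ell$ be the largest integer with $\ell2^\ell\le N/8$, and put
$$\rho_i=\sum_{l+l'\ge\ell}f_i^{(l)}\otimes f_i^{(l')}.$$
The remaining terms of $f_i\otimes f_i$ lie in the span of at most $\sum_{j<\ell}(j+1)2^j\le N/8$ elements $\varphi_n\otimes\varphi_{n'}$. Moreover,
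$$\|\rho_i\|_{L^2}\le L^2\sum_{j\ge\ell}(j+1)2^{j(1/2-1/p)}\le CL^2\ell\,2^{\ell(1/2-1/p)}.$$
Since $N/\log N\le C2^\ell$, this gives the third term. ∎

## 6 Rounding the relaxed design

Let $\varepsilon\in(0,1]$. By Lemmata 3.1 and 5.1, derivatives of $F$ of order $j=1,2,3$ are bounded by $3L^{2j}$. Forward differences therefore give the gradient and the Hessian to any inverse-polynomial accuracy from $O(m^2)$ evaluations of inverse-polynomial accuracy.

The Frank–Wolfe method [17] finds $w^0\in W_k$ with $F(w^0)\ge F^*-\varepsilon$ in $O(L^4k^2/\varepsilon)$ iterations. One more evaluation gives a number $\lambda$ with
$$F^*+\varepsilon\le\lambda k\le F^*+4\varepsilon.\tag{6.1}$$
Set $t=\varepsilon/(2m^3L^6)$. Then $t\le\lambda/2$ and $mt\le\frac12$.

**Algorithm 1.** Start from $w=w^0$. In each iteration, let $J=\{i:t\le w_i\le1-t\}$. Compute a vector $v$ and a symmetric matrix $\widetilde H$ with $\|v-\nabla F(w)\|\le t^2$ and $\|\widetilde H-H(w)\|\le t$.

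- (a) If $v_i>\frac72\lambda$ for some $i\in J$, replace $w$ by $w+te_i$.
- (b) Otherwise, minimize $z^{\mathrm T}\widetilde Hz$ over unit vectors $z\in\mathbb R^J$ orthogonal to $\mathbf 1$, $w$, and $v$. If such vectors exist and the minimum is at most $\lambda$, replace $w$ by $w+tz$.
- (c) If neither step applies, stop. If $|J|>k$, return any design. Otherwise reduce $S=\{i:w_i\ge t\}$ to $k$ elements as in (3.1), losing at most $\varepsilon$ through inexact evaluations.

Step (a) temporarily exceeds the budget in order to enforce the hypothesis of Lemma 5.3. To measure the loss, define
$$\chi(r)=\begin{cases}\lambda,&0\le r<32,\\ \min\{\lambda,2h(r)\},&r\ge32,\end{cases}\qquad\psi(r)=\int_0^r\chi(r')\,\mathrm dr'.$$
The function $\chi$ is nonincreasing.

**Lemma 6.1.** *Algorithm 1 stops after at most $m/t^2$ steps, and all iterates satisfy $|w|\le5k$. Its output satisfies*
$$F(\xi)\ge F^*-2\psi(k)-8\varepsilon.$$

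*Proof.* The iterates stay in $[0,1]^m$, and each step increases $\|w\|^2$ by at least $t^2$. This bounds the number of steps. Consider the potential
$$\Psi(w)=F(w)-2\lambda|w|-\psi(R(w)),\qquad R(w)=\sum_iw_i(1-w_i).$$

In step (a) we have $\partial_iF\ge3\lambda$, so $F$ increases by at least $3\lambda t-\frac14L^4t^2$. The two subtracted terms increase by at most $3\lambda t$ in total. There are at most $m/t$ such steps, and together they lower $\Psi$ by at most $\varepsilon$.

In step (b) we have $\partial_iF\le4\lambda$ on $J$. Let $N=|J|$. The vector $z$ is subject to only three linear constraints, so Lemma 5.3 and the acceptance rule give $z^{\mathrm T}Hz\le\chi(N)+2t$. Taylor's theorem yields
$$F(w+tz)\ge F(w)-\tfrac14t^2\chi(N)-2L^6m^{3/2}t^3 .$$
The mass $|w|$ is unchanged, and $R$ decreases by exactly $t^2$. Since $R(w)\le N/4+mt\le N$, the term $\psi(R)$ decreases by at least $t^2\chi(N)$. All steps (b) together therefore lower $\Psi$ by at most $2L^6m^{5/2}t\le\varepsilon$.

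As $R(w^0)\le k$, every iterate satisfies
$$F(w)\ge F(w^0)+2\lambda(|w|-k)-\psi(k)-2\varepsilon.\tag{6.2}$$
We have $|w|\ge k$, so concavity gives $F(w)\le|w|F^*/k\le\lambda|w|$. With $\psi(k)\le\lambda k$ and $\varepsilon\le\lambda k$, (6.2) implies $|w|\le5k$.

At termination, either $N<32$ or $h(N)+t>\lambda$. In both cases $\chi=\lambda$ on $[0,N]$. If $N>k$, then $\psi(k)=\lambda k\ge F^*$ and the claim is trivial. Otherwise $\lambda N\le\psi(k)$, and
$$k\le|S|\le|w|+N+mt,\qquad F(S)\ge F(w)-\tfrac12mtL^2\ge F(w)-\varepsilon.$$
From $F^*\le kL^2/2$ and (6.1) we also get $\lambda mt\le3\varepsilon$. Inserting these bounds into (6.2) gives
$$F(S)\ge F^*+\lambda(|S|-k)-2\psi(k)-7\varepsilon\ge\frac{|S|}{k}F^*-2\psi(k)-7\varepsilon.$$
The claim follows from (3.1). ∎

**Theorem 6.2.** *Let Assumption 4.1 hold. Let $\kappa=\min\{1-p/2,2-2p\}$, $\delta>0$, and $\gamma\in(0,1)$ with $\gamma\le1/p-1$. For every $\varepsilon\in(0,1]$, one can compute a design $\xi$ such that*
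$$\mathrm{OPT}-\mathrm{EIG}(\xi)\le F^*-\mathrm{EIG}(\xi)\le C\sigma^{-4}k^{-\kappa+\delta}+\varepsilon\tag{6.3}$$
*and*
$$\mathrm{EIG}(\xi)\ge\Big(1-C\big(k\sigma^{2p/(1-p)}\big)^{-\gamma}\Big)F^*-\varepsilon.\tag{6.4}$$
*The number of evaluations, their inverse accuracy, and the remaining work are polynomial in $m$, $1/\sigma$, and $1/\varepsilon$. The constant $C$ depends only on $p,\beta,C_0,\|b\|_{\ell^p},\delta$, and $\gamma$.*

*Proof.* Run Algorithm 1 with $\varepsilon/16$ in place of $\varepsilon$, and take $\eta\le\delta/2$. By Lemma 5.2 and (6.1), $\lambda\le CL^pk^{p/2-1}$. Use the second term of (5.2) for $r\le k^p$ and the third for $r>k^p$:
$$\begin{aligned}\psi(k)&\le32\lambda+C\lambda^{1-\eta}L^{2+2\eta}\int_1^{k^p}r^{1/2-1/p}\,\mathrm dr+CL^4\int_{k^p}^\infty r^{1-2/p+\eta}\,\mathrm dr\\&\le CL^4k^\eta\Big((1+\log k)\,k^{p/2-1+\max\{0,\,3p/2-1\}}+k^{2p-2}\Big)\\&\le C\sigma^{-4}k^{-\kappa+\delta}.\end{aligned}$$
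Lemma 6.1 now gives (6.3).

For (6.4), put $r_\sigma=\sigma^{-2p/(1-p)}\ge1$. The first term of (5.2) gives
$$\chi(r)\le C\lambda\min\{1,(r_\sigma/r)^{1/p-1}\}\le C\lambda(r_\sigma/r)^\gamma.$$
Hence $\psi(k)\le\lambda k\min\{1,C(r_\sigma/k)^\gamma\}$, and we apply (6.1) and Lemma 6.1. ∎

**Corollary 6.3.** *Fix the constants in Assumption 4.1, the noise level $\sigma$, and $\varepsilon>0$. For every $k$, a design with $\mathrm{EIG}(\xi)\ge\mathrm{OPT}-\varepsilon$ can be found with a number of evaluations that is polynomial in $m$ and independent of $s$.*

*Proof.* Use (6.3) for $k\ge k_0(\varepsilon,\sigma)$, and enumerate the at most $m^{k_0}$ designs otherwise. ∎

Any EIG estimator that attains the required accuracy may be used for the evaluations. The following bound accounts for their cost.

**Corollary 6.4.** *Under Assumption 4.1, the design in Theorem 6.2 can be computed with probability at least $2/3$ using*
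$$\operatorname{poly}(m,1/\sigma,1/\varepsilon)\,\exp\big(C(k/\sigma^2)^{p/2}\big)$$
*prior samples, forward solves, and further operations. Here one solve returns $(g_i(\theta))_{i=1}^m$.*

*Proof.* All evaluations take place at $|w|\le7k$. We use the contrastive estimator of [10]. Draw $\theta_1,\dots,\theta_n$ from the prior and $Y$ from $\pi(\cdot|\theta_1)$, and put
$$\Lambda_j=\frac{\pi(Y|\theta_j)}{\pi(Y)},\qquad\overline\Lambda=\frac1n\sum_j\Lambda_j,\qquad\widehat F=\log\frac{\Lambda_1}{\overline\Lambda}.$$
The evidence cancels in $\widehat F$. By symmetry, $\mathbb E[1/\overline\Lambda]=1$. Jensen's inequality and Lemma 5.2 give
$$0\le F(w)-\mathbb E\widehat F=\mathbb E\log\overline\Lambda\le\mathbb E\log(1+\Lambda_1/n)\le n^{-1/2}e^{\mathcal D/2}.$$
Since $\widehat F\le\log n$ and $\mathbb Ee^{-\widehat F}=1$, we have $\mathbb E\widehat F^2\le1+\log^2n$. Medians of averages of polynomially many copies make all evaluations accurate with the stated probability. ∎

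## 7 Lower bounds

Let $\mathcal C_p$ be the class of problems satisfying Assumption 4.1 with $\sigma=C_0=\beta=1$, $b_j\le1$, and $\sum_jb_j^p\le3$, in which all $g_i$ are polynomials of degree at most three.

**Theorem 7.1.** *Let $p\in(0,1)$ and $\kappa=\min\{1-p/2,2-2p\}$.*

1. *There is $c>0$ such that, for every sufficiently large $k$, some problem in $\mathcal C_p$ has $F^*-\mathrm{OPT}\ge ck^{-\kappa}$.*
2. *For every $\delta>0$, it is NP-hard to find a design with $\mathrm{EIG}(\xi)\ge\mathrm{OPT}-k^{-\kappa-\delta}$ for problems in $\mathcal C_p$.*
3. *On the instances used in part 2, evaluations of inverse-polynomial accuracy take randomized polynomial time. Hence no polynomial-time algorithm with access to such evaluations attains this error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We give one construction for each term in $\kappa$. In this section, $c$ and $C$ are positive constants depending at most on $p$.

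### 7.1 Common structure of the constructions

We reduce from the following NP-complete problem [13]. Given are $n$ triples $T_i\subseteq\{1:n\}$, with each element lying in exactly three triples and with $3\mid n$. The question is whether some of the triples partition $\{1:n\}$. By taking disjoint copies, we may assume that $n$ exceeds any fixed constant.

Let $u_i\in\{0,1\}^n$ be the indicator of $T_i$. Call $\omega\in[0,1]^n$ a *cover* if $\sum_i\omega_iu_i=\mathbf 1$. The vector $\frac13\mathbf 1$ is always a cover, and the question is whether a binary cover exists. Throughout, $k\ge n^B$, where $B=B(p)$ is sufficiently large.

Each instance has $k-r$ *fixed* sensors and a set of *test* sensors, with the following property for some $\mu>0$.

> (P) Fixed sensors have $\partial_iF\ge\mu$ on $[0,1]^m$. Test sensors have $\partial_iF\le\mu$ at all points of $[0,1]^m$ where the fixed sensors have weight one.

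Call a design *normal* if it contains all fixed sensors. Given any design, add the missing fixed sensors and then remove equally many test sensors. By (P), this produces a normal design without decreasing the EIG.

The following estimate is proved in Appendix A.

**Lemma 7.2.** *Let $\sigma=1$ and $g_i=a_i\cdot\theta$, and write $K(z)=\sum_iz_ia_ia_i^{\mathrm T}$. If $K(w)\preceq I$, then*
$$\frac{\|a_i\|^2}{144}\le\partial_iF(w)\le\frac{\|a_i\|^2}{24},\qquad z^{\mathrm T}H(w)z\ge\frac{\|K(z)\|_F^2}{96^2}.$$

We fill up the fixed sensors to the required number by *padding*. Let $d$ be the power of two with $\frac12k^{p/2}<d\le k^{p/2}$. A padding sensor has the form $\frac12k^{-1/2}\,\mathsf h\cdot\theta^{(0)}$. Here $\theta^{(0)}$ consists of $d$ separate parameters, and $\mathsf h$ cycles through the rows of a $\pm1$ Hadamard matrix of order $d$.

For at most $k$ padding sensors, $K(\mathbf 1)\preceq I$. Hence each of them satisfies
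$$\partial_iF\ge\frac{d}{576k}\qquad\text{on }[0,1]^m.\tag{7.1}$$
Their contribution to $F$ is additive. They satisfy (A2) with $b_j=k^{-1/2}$, which contributes at most one to $\sum_jb_j^p$. Inequality (7.1) also shows that $\mathrm{OPT}$ can be of order $k^{p/2}$.

In both constructions we assign to each cover $\omega$ a point $w^\omega\in W_k$, which is binary if $\omega$ is binary. We then find $\Delta>0$ with the following property.

> (Q) From a normal design $\xi$ one can either read off a binary cover, or else $F(\xi)\le F(w^\omega)-\Delta$ for every cover $\omega$.

### 7.2 A linear model

**Lemma 7.3.** *There is an instance in $\mathcal C_p$ with linear responses that satisfies (P) and (Q) with $\Delta\ge cn^{-4}k^{2p-2}$.*

*Proof.* Let $\ell$ be the largest power of two with $(n+1)\ell\le d$, so that $\ell\ge n$. Let $(\mathsf h_{ab})$ be a Hadamard matrix of order $\ell$. Introduce parameters $\theta_e\in[-\frac12,\frac12]^n$ and $\theta'_e\in[-\frac12,\frac12]$ for $e\in\{1:\ell\}$, and make the orthogonal change of variables
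$$X_a=\ell^{-1/2}\sum_e\mathsf h_{ae}\theta_e,\qquad X'_b=\ell^{-1/2}\sum_e\mathsf h_{be}\theta'_e .$$
Put $D_b=\operatorname{diag}(\mathsf h_{b1},\dots,\mathsf h_{bn})$ and $\alpha=(\ell/k)^{1/2}$. For $a,b\in\{1:\ell\}$ and $i\in\{1:n\}$, use the sensors
$$\text{test: }\ \alpha\big((D_bu_i)\cdot X_a+X'_b\big),\qquad\text{fixed: }\ \alpha\big((D_b\mathbf 1)\cdot X_a-X'_b\big).$$
Set $r=n\ell^2/3$ and add padding, which is possible because $r+\ell^2\le d^2\le k$. All coefficients in the original parameters are $0$ or $\pm k^{-1/2}$, so the instance lies in $\mathcal C_p$. Below we omit the padding block from $K$.

Let $w^\omega$ give weight one to the fixed sensors and weight $\omega_i$ to test sensor $(a,b,i)$. When the fixed sensors have weight one, the block of $K(w)$ that couples $X_a$ and $X'_b$ is
$$\alpha^2D_b\Big(\sum_iw_{abi}u_i-\mathbf 1\Big).\tag{7.2}$$
It vanishes at $w^\omega$. Since $\sum_bD_bAD_b=\ell\operatorname{diag}(A)$ for every matrix $A$, we obtain
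$$K(w^\omega)=\ell\alpha^2\operatorname{diag}\big(2I,\ (n/3+1)I\big).$$
The two blocks correspond to the unprimed and primed variables, and the formula also holds in the original parameters. Taking $\omega=\frac13\mathbf 1$ shows that
$$K(\mathbf 1)\preceq3K(w^\omega)\preceq(n+3)\frac{\ell^2}{k}I\preceq I.$$
Thus Lemma 7.2 applies on all of $[0,1]^m$. Test sensors have squared coefficient norm $4\alpha^2$, and the fixed sensors above have $(n+1)\alpha^2$. Together with (7.1), this gives (P) with $\mu=\alpha^2/6$ for $n\ge96$.

At $w^\omega$ the matrix $K$ is diagonal, so the posterior is a product measure. Its expected covariance is a multiple of the identity on each of the two blocks. All test sensors therefore have the same value of $\partial_iF(w^\omega)$.

For a normal design $\xi$, the vector $z=\xi-w^\omega$ is supported on the test sensors and sums to zero. The linear term in Taylor's formula vanishes, and Lemma 7.2 gives
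$$F(\xi)\le F(w^\omega)-\frac{\|K(z)\|_F^2}{4\cdot96^2}.$$
If no pair $(a,b)$ selects a binary cover, each of the $\ell^2$ blocks (7.2) has norm at least $\alpha^2$. Hence (Q) holds with $\Delta=c\ell^2\alpha^4\ge cn^{-4}k^{2p-2}$. ∎

### 7.3 A model with a bimodal posterior

The polynomial map
$$Q(x,y)=\big(x^2,\ x^3-x/16,\ y,\ xy\big)$$
takes the same value at $(\frac14,0)$ and $(-\frac14,0)$. Precise observations of $Q$ therefore leave a rare but large uncertainty in $x$. The next lemma, proved in Appendix A, quantifies this.

**Lemma 7.4.** *Let $(x,y)$ be uniform on $\Theta_2$, let $Y=\sqrt M\,Q(x,y)+Z$ with $Z$ standard Gaussian, and let $V=\operatorname{Var}(x|Y)$. For $M\ge64$,*
$$\mathbb EV\le C/M,\qquad\mathbb EV^2\ge c/M.$$

**Lemma 7.5.** *There is an instance in $\mathcal C_p$ that satisfies (P) and (Q) with $\Delta\ge cn^{-B}k^{p/2-1}$.*

*Proof.* Introduce parameters $(x_v,y_v)$ for $v\in\{1:n\}$, and put
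$$\tau=n^{-\lceil3/p\rceil},\qquad N=\lceil k^{1-p/2}\rceil,\qquad M=N\tau^2,\qquad\alpha=c_0\tau,$$
where $c_0\in(0,1)$ is a small rational constant. For large $B$ we have $M\ge n^2$ and $4nN+n\le k$.

The fixed sensors are $N$ copies of each component of each $\tau Q(x_v,y_v)$, together with padding. The test sensors are $g_i=\alpha\sum_{v\in T_i}x_v$, and $r=n/3$. Condition (A2) holds with $b_j=n^{-1/p}$ on the $2n$ new parameters, so the instance lies in $\mathcal C_p$.

We verify (P) by the van Trees argument [11]. Consider a fixed sensor $g=\tau Q_j(x_v,y_v)$. Choose $e\in\{x_v,y_v\}$ and a smooth function $\phi(x_v,y_v)$, compactly supported in the open square, with $\mathbb E[\phi\,\partial_eQ_j]\ne0$. Put
$$\mathcal S=\partial_e\phi+\phi\,\partial_e\log\pi(Y|\theta).$$
Integration by parts gives $\mathbb E[\mathcal S|Y]=0$ and $|\mathbb E[g\mathcal S]|\ge c\tau$. For $w\in[0,1]^m$,
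$$\mathbb E\mathcal S^2\le C\Big(1+\sum_iw_i\|\partial_eg_i\|_\infty^2\Big)\le CM.$$
The Cauchy–Schwarz inequality yields $\mathbb E\operatorname{Var}(g|Y)\ge c\tau^2/M=c/N$. By (7.1), padding sensors obey a bound of the same form. When all fixed sensors are present, a test sensor has
$$\partial_iF\le\tfrac32\alpha^2\,\mathbb EV\le Cc_0^2/N.$$
This proves (P) for small $c_0$.

Let $\bar w$ be the indicator of the fixed sensors, and set $w^\omega=\bar w+\omega$. Under $\bar w$, the variables $V_v=\operatorname{Var}(x_v|Y)$ are independent copies of $V$. For test sensors $i,j$ we have $\Sigma_{ij}=\alpha^2\sum_{v\in T_i\cap T_j}V_v$.

For test weights $z\in[0,1]^n$ with $|z|=n/3$, put
$$n_v=\sum_{i:\,v\in T_i}z_i,\qquad n_{vv'}=\sum_{i:\,v,v'\in T_i}z_i.$$
Then $\sum_vn_v=n$ and $\sum_{v\ne v'}n_{vv'}^2\le6n$, and
$$z^{\mathrm T}H(\bar w)z=\alpha^4\Big(\mathbb E[V^2]\sum_vn_v^2+(\mathbb EV)^2\sum_{v\ne v'}n_{vv'}^2\Big).$$
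By Lemma 3.1, third derivatives in the test directions are at most $C\alpha^6/M$ along the segment from $\bar w$ to $\bar w+z$. Hence
$$F(\bar w+z)=F(\bar w)+\frac n2\alpha^2\,\mathbb EV-\frac{\alpha^4}4\mathbb E[V^2]\sum_vn_v^2+O\Big(\frac{n\alpha^4}{M^2}+\frac{n^3\alpha^6}{M}\Big).$$
A cover has $\sum_vn_v^2=n$, whereas a binary $z$ that is not a cover has $\sum_vn_v^2\ge n+2$. The error term is $O(\alpha^4/(nM))$. For large $n$, Lemma 7.4 therefore gives (Q) with
$$\Delta=c\alpha^4/M\ge cn^{-B}k^{p/2-1}.\qquad∎$$

*Proof of Theorem 7.1.* Use Lemma 7.3 if $p\ge\frac23$ and Lemma 7.5 otherwise. In both cases $\Delta\ge cn^{-B}k^{-\kappa}$.

For part 1, fix one sufficiently large system of triples without a binary cover. By (P), some optimal design is normal. Applying (Q) with $\omega=\frac13\mathbf 1$ gives $\mathrm{OPT}\le F^*-\Delta$.

For part 2, we may assume that $p$ is rational, because $\mathcal C_{p'}\subseteq\mathcal C_p$ for $p'<p$ and $\kappa$ is continuous. Take $k$ to be a power of four, polynomial in $n$ and so large that $\Delta>k^{-\kappa-\delta}$. The instance then has rational coefficients and polynomial size. If a binary cover $\omega$ exists, then $\mathrm{OPT}\ge F(w^\omega)$. By (Q), any design of the stated accuracy reveals a binary cover once it has been made normal.

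For part 3, recall that $F(w)=\mathbb E\log\Lambda$. We have $\mathbb E\Lambda^{-1}=1$ and, by Jensen's inequality, $\log\Lambda\le C(m+\|Z\|^2)$. Thus $\log\Lambda$ has polynomially bounded variance, and it suffices to compute $\pi(Y)$ to inverse-polynomial relative accuracy.

For linear sensors, including the padding, this is the integration of a log-concave function over a cube, which takes randomized polynomial time [23]. In Lemma 7.5, the likelihood of the remaining fixed sensors is a product of bivariate functions. These can be integrated and sampled on grids of polynomial size. The log-likelihood of the test sensors has oscillation at most $C(1+\alpha\sqrt n\,\|Y_{\rm test}\|)$, where $\alpha\le n^{-3}$. Averaging this likelihood over samples from the product measure therefore takes polynomial expected time. ∎

## 8 Conclusions

Under the parametric regularity used for QMC integration, and for independent Gaussian noise, the nonlinear sensor placement problem has the sharp additive approximation exponent $\min\{1-p/2,2-2p\}$. The exponent is positive throughout $0<p<1$ and changes form at $p=\frac23$. For $p\ge\frac23$ the worst case already occurs for linear models. For $p<\frac23$ our extremal example relies on a rarely bimodal posterior.

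The polynomial bound in Theorem 6.2 counts EIG evaluations, and the total cost in Corollary 6.4 is subexponential, but not polynomial, in $k$. The lower bounds concern the regularity class, so a particular PDE may admit better rates. We have not optimized the powers of $\sigma$ or the polynomial running time, and we have not tested the algorithm numerically. Correlated noise, sequential designs, and the sharp joint dependence on $k$ and $\sigma$ are not covered by the present analysis.

## Appendix A Technical results

*Proof of Lemma 7.2.* The upper bound follows from $\mathbb E\operatorname{Var}(a_i\cdot\theta|Y)\le\|a_i\|^2/12$.

The posterior density is proportional to $e^{-U}$, with $\nabla^2U=K(w)$. Let $\varpi(t)=\frac14-t^2$ and $\varpi_j=\mathbb E[\varpi(\theta_j)|Y]$. For $v\in\mathbb R^s$, define
$$X_j=v_j\varpi_j\,\varpi(\theta_j),\qquad\mathcal S=X\cdot\nabla U-\operatorname{div}X,\qquad A=\sum_jv_j^2\varpi_j^2 .$$
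Since $X_j$ vanishes at $\theta_j=\pm\frac12$, integration by parts gives
$$\mathbb E[\mathcal S|Y]=0,\qquad\mathbb E[(v\cdot\theta)\mathcal S|Y]=A,\qquad\mathbb E[\mathcal S^2|Y]=\mathbb E\Big[X^{\mathrm T}K(w)X+\sum_j(\partial_jX_j)^2\,\Big|\,Y\Big]\le2A .$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(v\cdot\theta|Y)\ge A/2$. In other words,
$$\Sigma_\theta:=\operatorname{Cov}(\theta|Y)\succeq\tfrac12\operatorname{diag}(\varpi_j^2).$$
As $\mathbb E\varpi_j=\frac16$, the lower bound on $\partial_iF$ follows.

The expression $\operatorname{tr}(\Sigma_\theta K(z)\Sigma_\theta K(z))$ is monotone in $\Sigma_\theta\succeq0$. Therefore
$$z^{\mathrm T}Hz=\mathbb E\operatorname{tr}\big(\Sigma_\theta K(z)\Sigma_\theta K(z)\big)\ge\frac14\sum_{j,l}K(z)_{jl}^2\,\big(\mathbb E[\varpi_j\varpi_l]\big)^2 .$$
Finally, $\varpi_j,\varpi_l\in[0,\frac14]$ implies $\varpi_j\varpi_l\ge\frac14(\varpi_j+\varpi_l)-\frac1{16}$. Hence $\mathbb E[\varpi_j\varpi_l]\ge\frac1{48}$. ∎

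*Proof of Lemma 7.4.* Let $(x',y')$ be a second, conditionally independent posterior sample, and put $Z'=Y-\sqrt M\,Q(x',y')$. Then $(x',y',Z')$ has the same law as $(x,y,Z)$. Set
$$\rho=\|Q(x,y)-Q(x',y')\|=\frac{\|Z-Z'\|}{\sqrt M},\qquad\zeta=|x^2-\tfrac1{16}|+|y|,$$
and define $\zeta'$ analogously. Writing $\Delta Q_j=Q_j(x,y)-Q_j(x',y')$, we have
$$(x-x')(x^2-\tfrac1{16})=\Delta Q_2-x'\Delta Q_1,\qquad(x-x')y=\Delta Q_4-x'\Delta Q_3 .$$
Thus $|x-x'|\zeta\le3\rho$. Also $|x-x'||x+x'|\le\rho$ and $|\zeta-\zeta'|\le2\rho$.

If $\zeta\ge\frac1{32}$ or $|x+x'|\ge\frac16$, these bounds give $|x-x'|\le96\rho$. Otherwise $|x|>\frac16$ and $|x-x'|>\frac16$, so that $\zeta\le18\rho$ and $\zeta'\le20\rho$. In that case $\zeta\le40\|Z\|/\sqrt M$ or $\zeta'\le40\|Z'\|/\sqrt M$. Since $\mathbb P(\zeta\le t)\le Ct^2$ and $Z$ is independent of $\zeta$, this case has probability at most $C/M$. Consequently,
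$$\mathbb EV=\tfrac12\mathbb E(x-x')^2\le C\,\mathbb E\rho^2+C/M\le C/M.$$

For the lower bound, suppose that $\|Y-\sqrt M\,Q(\frac14,0)\|\le1$. The likelihood is then at least $c$ on both discs of radius $M^{-1/2}$ centered at $(\pm\frac14,0)$. Using only the components $Q_1$ and $Q_3$, we see that the evidence is at most $C/M$. Hence each disc has posterior mass at least $c$, which gives $V\ge c$. The evidence is also at least $c/M$ on this unit ball of data, so the event has probability at least $c/M$. ∎

## References

1. Aarset, C.: Global optimality conditions for sensor placement, with extensions to binary low-rank A-optimal designs. arXiv:2410.16590
2. Alexanderian, A., Maio, S.: Submodularity of the expected information gain in infinite-dimensional linear inverse problems. arXiv:2602.09285
3. Alexanderian, A., Petra, N., Stadler, G., Ghattas, O.: A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification. SIAM J. Sci. Comput. 36 (2014)
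4. Allen-Zhu, Z., Li, Y., Singh, A., Wang, Y.: Near-optimal discrete optimization for experimental design: a regret minimization approach. Math. Program. 186 (2021)
5. Bartuska, A., Carlon, A.G., Espath, L., Krumscheid, S., Tempone, R.: Multilevel randomized quasi-Monte Carlo estimator for nested integration. arXiv:2412.07723
6. Bartuska, A., Liu, Y., Tempone, R.: Median randomized quasi-Monte Carlo for nested integration. arXiv:2610.12643
7. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. 3 (1981)
8. Cohen, A., DeVore, R., Schwab, C.: Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. Found. Comput. Math. 10 (2010)
9. Dick, J., Kuo, F.Y., Le Gia, Q.T., Nuyens, D., Schwab, C.: Higher order QMC Petrov–Galerkin discretization for affine parametric operator equations with random field inputs. SIAM J. Numer. Anal. 52 (2014)
10. Foster, A., Jankowiak, M., O'Meara, M., Teh, Y.W., Rainforth, T.: A unified stochastic gradient approach to designing Bayesian-optimal experiments. AISTATS (2020)
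11. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
12. Goda, T., Hironaka, T., Iwamoto, T.: Multilevel Monte Carlo estimation of expected information gains. Stoch. Anal. Appl. 38 (2020)
13. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38 (1985)
14. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51 (2005)
15. Guo, D., Wu, Y., Shamai, S., Verdú, S.: Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory 57 (2011)
16. Huan, X., Jagalur, J., Marzouk, Y.: Optimal experimental design: formulations and computations. Acta Numer. 33 (2024)
17. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML (2013)
18. Kaarnioja, V., Schillings, C.: Quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs. arXiv:2405.03529
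19. Kireeva, A., Mourrat, J.-C.: Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129
20. Krause, A., Guestrin, C.: Near-optimal nonmyopic value of information in graphical models. UAI (2005)
21. Lamarca, M.: Linear precoding for mutual information maximization in MIMO systems. ISWCS (2009)
22. Lau, L.C., Zhou, H.: A local search framework for experimental design. arXiv:2010.15805
23. Lovász, L., Vempala, S.: Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS (2006)
24. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44 (2015)
25. Madan, V., Singh, M., Tantipongpipat, U., Xie, W.: Combinatorial algorithms for optimal design. COLT (2019)
26. Mäkinen, S., Duncan, A.B., Helin, T.: Batch-based Bayesian optimal experimental design in linear inverse problems. arXiv:2602.12234
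27. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Math. Program. 14 (1978)
28. Payaró, M., Palomar, D.P.: Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory 55 (2009)
29. Pukelsheim, F., Rieder, S.: Efficient rounding of approximate designs. Biometrika 79 (1992)
30. Ricard, É., Xu, Q.: A noncommutative martingale convexity inequality. Ann. Probab. 44 (2016)
31. Sharrock, L.: Wasserstein gradient flows for batch Bayesian optimal experimental design. arXiv:2603.12102
32. Singh, M., Xie, W.: Approximate positive correlated distributions and approximation algorithms for D-optimal design. SODA (2018)
33. Spielman, D.A., Zhang, P.: Hardness results for Weaver's discrepancy problem. APPROX/RANDOM (2022)
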